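# Streaming Space of k-median Cost Evaluation in Every Finite Metric, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic stream adds and removes points, and a small summary must later answer questions about the points that remain. We consider *median cost evaluation*: given $k$ centers at the end of the stream, report their k-median cost within a factor $1\pm\epsilon$, with probability $2/3$.

We determine the space needed for this task in every finite metric space, up to a factor polylogarithmic in the stream length. The answer is the least dimension of a random linear space of functions that fits the distance functions in weighted least squares. The result holds for all $\epsilon\le 1/4$ and all $k$ smaller than the size of the metric. Streams may repeat points, and their permitted length is at least a fixed polynomial in the size of the metric, its aspect ratio and $1/\epsilon$. Only working memory is counted.

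The characterization extends, up to a polynomial change in the stream length, to relative-error estimation of any finite family of non-negative linear queries. For such a family, any $K$-approximation can be turned into a $(1\pm\epsilon)$-approximation at a cost of about $(K/\epsilon)^2$ in space. We also show that the worst-case space for median cost evaluation in metrics of fixed dimension $d$ is $k+k^{2/(d+2)}\epsilon^{-2d/(d+2)}$, up to polylogarithmic factors.

# Chapter 1. Introduction

## 1.1 Overview: Dynamic Streams and Cost Queries

Many questions about a data set are sums, with one non-negative term for each item. The number of points inside a range is such a sum. So is the number of points outside a range, called the exclusive count, and so is the cost of serving the points from given centers.

When the question arrives only after the data has passed, the algorithm must keep a summary that is ready for any question in the family. Relative error is a demanding requirement here. The answer may be very small, most of the data may be irrelevant to it, and deletions prevent the algorithm from knowing which items will matter.

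Summaries are usually designed for one family at a time. We give a single construction that is nearly optimal for every family.

## 1.2 Clustering: k-median Cost in the Data Stream Model

For a multiset of points $P$ and a set $Q$ of $k$ centers, let

$$C(Q,P)=\sum_{p\in P}\operatorname{dist}(p,Q).$$

Indyk [2] estimated this quantity in dynamic streams over a low-dimensional grid by adding exclusive counts at many radii. Shrivastava [1] sought better bounds in the plane, using dyadic ranges and Count-Min sketches [3], and asked for bounds in arbitrary dimension. That question is our starting point.

We do not use the bounds of [1]. Its Theorem 4.3.1, on the exclusive count outside squares of side $L$, cannot hold as stated. Four such squares can cover all but any one cell of an $L\times L$ block, so $\Omega(L^2)$ bits are necessary by the indexing bound of Section 2.2.

Coresets [4, 5] answer all center sets at once, in $k\epsilon^{-2}\operatorname{poly}(d\log\Delta)$ space on the Euclidean grid $\{1,\dots,\Delta\}^d$ [5]. These results do not say how much space a given metric requires.

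The closest general result we know is due to Braverman, Krauthgamer and Yang [6]. For every set system, they characterize relative-error subset counting in *insertion-only* streams, up to factors polynomial in $1/\epsilon$ and logarithms. They also show that their parameter fails under deletions. Bulanek et al. [7] study turnstile sketches through factorizations of the query matrix. Our result allows deletions and non-negative real costs, and its loss has no polynomial dependence on $k$ or $1/\epsilon$.

## 1.3 Discrete Space and Cost Tables

Let $U$ be a finite universe. A *cost table* $A$ has one row $a_q\in\mathbb R^U$ for each of finitely many queries $q$. Its entries lie in $\{0\}\cup[1,D]$, which is only a choice of scale. For k-median, $U$ is a metric space with non-zero distances in $[1,D]$, the queries are the $k$-subsets $Q\subseteq U$, and $a_Q(u)=\operatorname{dist}(u,Q)$.

A stream consists of at most $n$ operations Add($u$) and Remove($u$). Points may be repeated, and multiplicities are never negative. If $x$ is the final vector of multiplicities, the answer to query $q$ is $\langle a_q,x\rangle$.

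An algorithm has a read-only program, which may depend on $A,n,\epsilon$, and a read-only random tape. Its next state is a function of its current state, the operation and the tape. Its space is the number of bits in the state. Let $S_n(A,\epsilon)\ge1$ be the least space with which, for each fixed stream and query, the output is within a factor $1\pm\epsilon$ of the answer with probability at least $2/3$.

Our lower bounds use repeated points. The upper bounds also cover the distinct-point streams of [1]. Logarithms are to base 2.

## 1.4 Results

For a weight vector $\sigma\ge0$, write

$$\|f\|_\sigma=\Big(\sum_u\sigma_u^2f(u)^2\Big)^{1/2},\qquad \mathcal W_n(q)=\{\sigma\in[0,n]^U:\ \langle a_q,\sigma\rangle\le1\}.$$

The bound $n$ restricts $\sigma$ only at the zeros of $a_q$. In $\mathcal W_\infty(q)$ it is dropped.

**Definition.** The *fitting dimension* $\Gamma_n(A,\epsilon)$ is the least $r\ge1$ for which there is a random subspace $F\subseteq\mathbb R^U$ of dimension at most $r$ such that, for every $q$ and every $\sigma\in\mathcal W_n(q)$,

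$$\Pr\Big[\min_{f\in F}\|a_q-f\|_\sigma\le\epsilon\Big]\ge\frac12 .$$

This is a question of weighted low-rank approximation, with no stream in it. The fit $f$ may depend on the weights in any way.

In the statements below, $0<\epsilon\le1/4$ and $n\ge|U|+D+1/\epsilon$. The letter $c$ denotes a sufficiently large absolute constant, which may differ between statements.

**Theorem 1.4.1.** *For every cost table $A$:*

*(a) $S_n(A,\epsilon)\le\Gamma_{n^c}(A,\epsilon)\log^c n$, and a linear sketch achieves this bound.*

*(b) $\Gamma_n(A,\epsilon)\le S_{n^c}(A,\epsilon)\log^c n$.*

For k-median, the parameter $n$ can be removed from the fitting dimension.

**Theorem 1.4.2.** *Let $A$ be the k-median table of any finite metric, with $1\le k<|U|$. If $n\ge(|U|+D+1/\epsilon)^c$, then*

$$\frac{\Gamma_\infty(A,\epsilon)}{\log^c n}\ \le\ S_n(A,\epsilon)\ \le\ \Gamma_\infty(A,\epsilon)\log^c n .$$

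The next consequence does not mention the fitting dimension.

**Corollary 1.4.3.** *Let $A$ be any cost table and let $2\le K\le n$. Suppose that $s\ge1$ bits suffice, on streams of length $n^c$, to output a number between the answer and $K$ times the answer with probability $2/3$. Then $S_n(A,\epsilon)\le s(K/\epsilon)^2\log^c n$.*

Say that a metric has *dimension $d$ with constant $c_0$* if, for all $0<\alpha\le1$, every ball of radius $\varrho$ is covered by at most $c_0\alpha^{-d}$ balls of radius $\alpha\varrho$. Finite subsets of $d$-dimensional normed spaces satisfy this with $c_0=3^d$.

**Theorem 1.4.4.** *Median cost evaluation can be done in $(k+\epsilon^{-2})\log^c n$ bits in every finite metric. In a metric of dimension $d$ with constant $c_0$, it can be done in*

$$O_{d,c_0}\big(k+k^{2/(d+2)}\epsilon^{-2d/(d+2)}\big)\log^c n$$

*bits. For each fixed integer $d\ge1$ and all $k,\epsilon$, there is a metric of dimension $d$ with constant $7^d$ for which this second bound is tight up to polylogarithmic factors, whenever $n\ge(k/\epsilon)^c$.*

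In the plane the upper bound is $k+\sqrt k/\epsilon$, up to logarithms. The metric showing tightness is a perturbed grid. We do not claim tightness of this formula for the Euclidean grid.

## 1.5 Outline: From a Subspace to an Algorithm and Back

A least-squares fit estimates a sum well when the terms have random signs. We write the input as a sum of $O(\log n)$ randomly signed vectors, using the halving identity of recursive sketches [12]. The fit for each vector depends on its unknown magnitudes. We recover a good fit in space nearly linear in the dimension of $F$, by adapting the spectral sparsifier of Kapralov et al. [13]. This is done in Chapter 3.

For the converse, we run an arbitrary algorithm on a long random prefix. Afterwards it is almost blind to the short integer vectors in a subspace of small codimension. The orthogonal complement of this subspace must fit the queries, since otherwise an invisible shift would change an answer. This is done in Chapter 4.

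Extracting linear structure from a streaming algorithm goes back to Li, Nguyen and Woodruff [8]. Conditioning on the states between random blocks follows Hosseini, Lovett and Yaroslavtsev [9]. See also [10, 21], and the reduction of Jiang, Liu and Yu for polynomial-length streams, described in [11]. We prove the version we need directly.

Chapter 2 collects tools, Chapter 5 treats k-median, and Chapter 6 concludes.

# Chapter 2. Preliminaries

## 2.1 Count-Sketch

One row of a Count-Sketch [16] hashes the coordinates of a vector into buckets and stores a randomly signed sum in each bucket. A coordinate is estimated by its sign times its bucket.

Suppose that at most $L$ entries exceed 1 in absolute value, and that the squares of the others sum to at most $L$. With $B$ buckets, a given coordinate collides with a large entry with probability at most $L/B$. The other entries contribute variance at most $L/B$. So, for $\theta\le1$, the median of $L$ rows with $O(L/\theta^2)$ buckets has error at most $\theta/2$, except with probability $e^{-\Omega(L)}$.

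## 2.2 Other Known Tools

**Matrix Chernoff bound** ([17]). Let $Z_i$ be independent positive semidefinite $r\times r$ matrices with $\sum_i\mathbb EZ_i=I$. Suppose each is either deterministic or has norm at most $1/L$. Then $\frac12I\preceq\sum_iZ_i\preceq\frac32I$, except with probability $2re^{-L/12}$. Deterministic terms are handled by splitting them into small pieces.

**Random partitions** ([18]). A finite metric with non-zero distances in $[1,D]$ has a random sequence of partitions $\mathcal P_0,\dots,\mathcal P_h$, with $h=O(\log 2D)$ and the following properties.

- Each partition refines the next, $\mathcal P_0$ consists of singletons, and $\mathcal P_h=\{U\}$.
- Cells of $\mathcal P_j$ have diameter at most $2^j$.
- For $u\ne v$, the lowest level $j$ at which they share a cell satisfies $\mathbb E\,2^j=O(\log|U|)\operatorname{dist}(u,v)$.

**Indexing** ([19]). A randomized summary of $t$ bits, from which any one requested bit can be recovered with probability $2/3$, has length $\Omega(t)$.

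## 2.3 Sharpening a Subspace

The sum of $t$ independent copies of a random subspace reduces the failure probability from $1/2$ to $2^{-t}$. We now show that accuracy can be improved too. As in an exclusive count, the aim is to make the error independent of the heaviest item.

Call a random subspace $F$ *$(\epsilon,n)$-pinned* if the following holds for every $q$, every $\sigma\in\mathcal W_n(q)$ and every $u$ with $a_q(u)>0$. With probability at least $1/2$, some $f\in F$ satisfies

$$f(u)=a_q(u),\qquad \|a_q-f\|_\sigma\le\epsilon .$$

In this definition $\epsilon$ may exceed 1.

**Lemma 2.3.1.** *For $\epsilon\le1/4$, a random subspace witnessing $\Gamma_n(A,\epsilon)$ is $(8\epsilon,n)$-pinned.*

*Proof.* Write $a=a_q$. The vector $(\sigma+e_u/a(u))/2$ lies in $\mathcal W_n(q)$. A fit $g$ for it satisfies $\|a-g\|_\sigma\le2\epsilon$ and $g(u)=t\,a(u)$, where $|t-1|\le2\epsilon\le1/2$. Put $f=g/t$. Since $\|a\|_\sigma\le\langle a,\sigma\rangle\le1$,

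$$\|a-f\|_\sigma\le\frac{\|a-g\|_\sigma+|t-1|\,\|a\|_\sigma}{t}\le8\epsilon.\qquad\square$$

**Lemma 2.3.2.** *Let $B\ge1$ be an integer and $\epsilon>0$. If there is an $(\epsilon,Bn)$-pinned subspace of dimension at most $r$, where $r\ge1$, then*

$$\Gamma_n(A,4\epsilon/\sqrt B)\le Br\lceil\log 4B\rceil .$$

*Proof.* Let $F$ be the sum of $\lceil\log4B\rceil$ independent copies of the subspace. Independently, assign each point of $U$ uniformly to one of $B$ parts. Take the space of functions that agree on each part with some member of $F$. Its dimension is within the stated bound.

Fix $q$ and $\sigma\in\mathcal W_n(q)$, and put $z_u=a_q(u)\sigma_u$. On a part where $z$ vanishes, use the zero function, which has no error, and set $m_b=0$.

On any other part $b$, let $u_b$ maximize $z$, and let $m_b$ be the sum of $z$ over the rest of the part. Restrict $\sigma$ to the rest of the part and divide it by $m_b+1/B$. The result lies in $\mathcal W_{Bn}(q)$. Pinning at $u_b$ gives a fit on the whole part with error at most $\epsilon(m_b+1/B)$. All these fits exist with probability at least $3/4$.

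Because $z_v^2\le z_vz_{u_b}$, the number $m_b^2$ is at most the sum of $z_uz_v$ over ordered pairs of distinct points in the part. Hence $\mathbb E\sum_bm_b^2\le1/B$, and $\sum_bm_b^2\le4/B$ with probability at least $3/4$. When both events hold, the total squared error is at most

$$2\epsilon^2\Big(\sum_bm_b^2+\frac1B\Big)\le\frac{10\epsilon^2}{B}.\qquad\square$$

# Chapter 3. Streaming Algorithm for an Arbitrary Cost Table

## 3.1 Overview

This chapter proves Theorem 1.4.1(a). The first tool, *Weighted Fit*, solves a least-squares problem whose weights arrive in the stream and whose target arrives with the query. The second, *Cost Evaluation*, uses $O(\log n)$ copies of it.

For a subspace $F$ of dimension $r$, let $\phi_u\in\mathbb R^r$ be the rows of a matrix whose columns are an orthonormal basis of $F$. Thus $\sum_u\phi_u\phi_u^T=I$, and the members of $F$ are the functions $u\mapsto\langle\beta,\phi_u\rangle$.

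## 3.2 Weighted Fit

We combine the sequence of regularized matrices from [13] with precision sampling [14], which accommodates arbitrary multiplicities. The final step is the standard argument for regression on a leverage-score sample [15].

Let $m\ge\max(|U|,100)$ be a power of two. Let $y$ be an integer vector under additive updates, with $\|y\|_1\le m$ at all times. Set $L=c_1\log m$ for a large integer constant $c_1$, and $\theta^2=1/(9\cdot864L)$.

The structure has one round for each $\lambda=m^2,m^2/2,\dots,m^{-2}$. Each round has its own independent uniform numbers $t_u\in(0,1]$ and its own Count-Sketch, with the parameters of Section 2.1. The counters are vectors in $\mathbb R^r$.

- **Update($u,\nu$):** in each round and each row, add $\nu\phi_u/\sqrt{t_u}$, multiplied by the sign of $u$, to the bucket of $u$.
- **Fit($a$):** compute weights $w$ as in the proof below, and return an $f\in F$ minimizing $\|a-f\|_w$.

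**Lemma 3.2.1.** *Put $\sigma_u=(y_u^2+m^{-2})^{1/2}$. For each fixed $a\in\mathbb R^U$ and $1/m\le\delta\le1$, with probability at least $1-2\delta$,*

$$\|a-\operatorname{Fit}(a)\|_\sigma\le\frac{35}{\sqrt\delta}\,\min_{g\in F}\|a-g\|_\sigma .$$

*Proof.* Let $\Sigma_\lambda=\sum_u(y_u^2+\lambda)\phi_u\phi_u^T$. We decode the rounds in decreasing order of $\lambda$. Round $\lambda$ starts from a matrix $H$ with

$$\Sigma_\lambda\preceq H\preceq864\,\Sigma_\lambda \tag{1}$$

and produces weights $w$ with

$$\Sigma_\lambda\preceq\sum_uw_u^2\phi_u\phi_u^T\preceq432\,\Sigma_\lambda . \tag{2}$$

The first round uses $H=2m^2I$. Since $\Sigma_{\lambda/2}\preceq\Sigma_\lambda\preceq2\Sigma_{\lambda/2}$, the middle matrix of (2) serves as $H$ in the next round. Fix a round and condition on the earlier ones.

*Estimating the entries.* For $\phi_u\ne0$, put $b_u=\phi_u^TH^{-1}\phi_u$ and $g_u=H^{-1}\phi_u/\sqrt{b_u}$. Taking inner products of the counters with $g_u$ gives an ordinary Count-Sketch of the vector $(\zeta_v/\sqrt{t_v})_v$, where

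$$\zeta_v=y_v\langle g_u,\phi_v\rangle,\qquad \sum_v\zeta_v^2\le g_u^THg_u=1 .$$

We have

$$\mathbb E\sum_v\min(1,\zeta_v^2/t_v)=\sum_v\zeta_v^2\big(1+\ln\zeta_v^{-2}\big)\le1+\ln(m+1).$$

By the scalar Chernoff bound, this sum of minima is at most $L$ except with probability $e^{-\Omega(L)}$. Section 2.1 then applies. A union bound over $u$ gives estimates $\rho_u$ with

$$\Big|\rho_u-y_u\sqrt{b_u/t_u}\Big|\le\theta . \tag{3}$$

Half of this error allowance is left for rounding.

*Choosing the weights.* Keep $u$ if $|\rho_u|\ge2\theta$. Points with $\phi_u=0$ have $b_u=0$ and are not kept. Set

$$w_u^2=2\lambda+72\,\frac{\max(t_u\rho_u^2,\theta^2)}{b_u}\quad\text{if $u$ is kept},\qquad w_u^2=2\lambda\quad\text{otherwise}.$$

For the analysis, define

$$p_u^+=\min\Big(1,\frac{y_u^2b_u}{\theta^2}\Big),\qquad p_u^-=\min\Big(1,\frac{y_u^2b_u}{9\theta^2}\Big),\qquad W_u^\pm=\lambda+\mathbf 1[t_u\le p_u^\pm]\,\frac{y_u^2}{p_u^\pm},$$

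where the last term is zero if $p_u^\pm=0$.

By (3), every $u$ with $t_u\le p_u^-$ is kept, and every kept $u$ has $t_u\le p_u^+$. For a kept $u$, the number $t_u\rho_u^2/b_u$ is within a factor 4 of $y_u^2$. Also $y_u^2/p_u^+=\max(y_u^2,\theta^2/b_u)$ and $p_u^-\ge p_u^+/9$. Therefore

$$2W_u^-\le w_u^2\le288\,W_u^+ . \tag{4}$$

Each matrix $\sum_uW_u^\pm\phi_u\phi_u^T$ has mean $\Sigma_\lambda$. Multiply it on both sides by $\Sigma_\lambda^{-1/2}$. The terms involving $\lambda$, and those with $p_u^\pm=1$, are deterministic. By (1), each remaining term has norm at most

$$\frac{9\theta^2}{b_u}\,\phi_u^T\Sigma_\lambda^{-1}\phi_u\le9\cdot864\,\theta^2=\frac1L .$$

The matrix Chernoff bound and (4) give (2). For large $c_1$, all rounds succeed except with probability $1/(2m)$.

*The fit.* Use the weights of the last round. Let $g\in F$ minimize $\|a-g\|_\sigma$, and let $f=\operatorname{Fit}(a)$. Since $\mathbb EW_u^+\le\sigma_u^2$, Markov's inequality and (4) give $\|a-g\|_w^2\le(288/\delta)\|a-g\|_\sigma^2$, except with a further probability $\delta$. By (2) and the minimality of $f$,

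$$\|f-g\|_\sigma\le\|f-g\|_w\le2\|a-g\|_w\le\frac{34}{\sqrt\delta}\|a-g\|_\sigma .$$

The triangle inequality gives the claim.

*Precision.* Round each vector $\phi_u/\sqrt{t_u}$ once, coordinatewise, to a multiple of $m^{-10}$. The counters remain linear in $y$. Since $H\succeq m^{-2}I$, we have $\|g_u\|_2\le m$, so rounding changes each estimate by less than $\theta/2$. Declare failure if some $t_u<m^{-10}$, which has probability below $1/(2m)$. Every counter coordinate then takes $O(\log m)$ bits. $\square$

The space used is $O(r\log^5m)$ bits.

## 3.3 Cost Evaluation

Let $\ell=\lceil\log(100n)\rceil$, $\delta=1/(100\ell)$ and $\eta=\epsilon/(10^6\ell^2)$. Let $m$ be the least power of two that is at least $100n^2$.

Apply Lemmas 2.3.1 and 2.3.2 with $B=O(\ell^4)$, and add $\lceil\log(1/\delta)\rceil$ independent copies of the result. This gives a random subspace $F$ of dimension at most

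$$r=\Gamma_{n^c}(A,\epsilon)\log^{O(1)}n$$

that fits $a_q$ to accuracy $\eta$ with probability at least $1-\delta$, for each $q$ and each $\sigma\in\mathcal W_{2m}(q)$.

Choose independent uniform signs $\xi_j(u)$ for $0\le j<\ell$, and define

$$x^0=x,\qquad x^{j+1}_u=(1-\xi_j(u))\,x^j_u .$$

Each step deletes a coordinate or doubles it. For $j<\ell$, the vector $x^j$ is non-negative, linear in $x$ and independent of $\xi_j$. It satisfies $\mathbb Ex^j=x$ and $\|x^j\|_1\le m$.

- **Add($u$), Remove($u$):** for each $j<\ell$, update an independent Weighted Fit structure for $x^j$, and update the vector $\sum_v\xi_j(v)x_v^j\phi_v$.
- **Eval($q$):** obtain $f_j=\operatorname{Fit}(a_q)$ from structure $j$. Use the stored vectors to compute
$$E=\sum_{j<\ell}\sum_u\xi_j(u)\,x_u^j\,f_j(u).$$
Return $E$ if $E\ge1/2$, and 0 otherwise.

**Lemma 3.3.1.** *With probability at least $0.9$, Eval($q$) is within a factor $1\pm\epsilon$ of $\langle a_q,x\rangle$.*

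*Proof.* Write $a=a_q$ and $C=\langle a,x\rangle$. With probability at least $0.99$ we have $x^\ell=0$. Telescoping then gives

$$C=\sum_{j<\ell}\sum_u\xi_j(u)\,x_u^j\,a(u).$$

Fix $j$. Put $\sigma_u=((x_u^j)^2+m^{-2})^{1/2}$ and $C_j=1+\langle a,x^j\rangle$. Since $\langle a,\sigma\rangle\le\langle a,x^j\rangle+|U|D/m\le C_j$, the vector $\sigma/C_j$ lies in $\mathcal W_{2m}(q)$. It is independent of $F$. By the choice of $F$ and Lemma 3.2.1, except with probability $3\delta$,

$$\|a-f_j\|_{x^j}\le\|a-f_j\|_\sigma\le35\,\delta^{-1/2}\eta\,C_j . \tag{5}$$

The pair $(x^j,f_j)$ is independent of $\xi_j$. Conditional on this pair, the error $\sum_u\xi_j(u)x_u^j(a-f_j)(u)$ has mean zero and variance $\|a-f_j\|_{x^j}^2$. By Chebyshev's inequality its absolute value is at most $35\eta C_j/\delta$, except with a further probability $\delta$.

Markov's inequality gives $\sum_jC_j\le100\ell(1+C)$ with probability at least $0.99$. Altogether, with probability at least $0.94$,

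$$|E-C|\le0.35\,\epsilon(1+C).$$

By (5), $\|f_j\|_2\le\|a\|_2+m\|a-f_j\|_\sigma\le n^{O(1)}$. So rounding the coordinates of $\phi_v$ to $O(\log n)$ bits in the stored vectors adds error at most $0.1\epsilon$. The total error is at most $\epsilon(1+C)/2$.

Either $C=0$ or $C\ge1$. In the first case $|E|\le1/8$ and the output is 0. In the second, $|E-C|\le\epsilon C$ and $E\ge3/4$. $\square$

The space used is $O(r\log^6n)$ bits, and all counters are linear in $x$. This proves Theorem 1.4.1(a).

# Chapter 4. Matching Space Bound for Every Algorithm

## 4.1 Overview

This chapter turns an arbitrary streaming algorithm into a pinned subspace. We write $\operatorname{TV}$ for the total variation distance between the laws of two random variables.

## 4.2 Invisible Vectors

Take an algorithm with $s\ge1$ bits. Let $X_1,\dots,X_R$ be independent uniform vectors in $\{0,1\}^U$. Add their points block by block, in a fixed order within each block. Let $Y=\sum_iX_i$. Let $\tau$ consist of the random tape and the states at all block boundaries.

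**Lemma 4.2.1.** *With probability at least $0.8$ over $\tau$, there are a set $J\subseteq U$ with $|J|\le10s+1$ and vectors $z^v\in\{-1,0,1\}^U$, for $v\notin J$, with the following properties. The vector $z^v$ agrees with the unit vector $e_v$ outside $J$. Conditional on $\tau$,*

$$\operatorname{TV}(Y,\,Y+z^v)\le\gamma:=7\sqrt{|U|\log(R+1)/R}.$$

*Proof.* Given $\tau$, the blocks are independent. Block $X_i$ is uniform on the set $\mathcal A_i$ of vectors that take the state before the block to the state after it. The latter state has $s$ bits, so $\mathbb E[\,|U|-\log|\mathcal A_i|\,]\le s$.

Conditional independence also gives

$$\sum_iI(X_i;Y\mid\tau)\le I(X_1,\dots,X_R;Y\mid\tau)\le|U|\log(R+1).$$

Fix an $i$ whose term is at most $\iota=|U|\log(R+1)/R$. By Markov's inequality, with probability at least $0.8$ the value of $\tau$ has both of these properties:

- $|\mathcal A_i|\ge2^{|U|-10s}$;
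- the mutual information between $X_i$ and $Y$, given this value, is at most $10\iota$.

Condition on such a value and put $Y'=Y-X_i$. The mutual information is the average, over $w\in\mathcal A_i$, of the relative entropy of $Y'+w$ with respect to $Y$. By the inequalities of Markov and Pinsker, $\operatorname{TV}(Y'+w,Y)\le\sqrt{10\iota}$ for all $w$ in a set $\mathcal A'$ containing at least half of $\mathcal A_i$.

Hence a shift by $w-w'$, for $w,w'\in\mathcal A'$, changes the law of $Y'$ by at most $\gamma$. The same holds for $Y$, because adding the independent vector $X_i$ cannot increase total variation distance.

Now start from $J=\emptyset$, and consider the projection of $\mathcal A'$ to the coordinates outside $J$. Suppose that for some $v\notin J$, no two members of the projection differ only at $v$. Then add $v$ to $J$. The projection keeps its size, so its density in its cube doubles.

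The initial density is at least $2^{-10s-1}$, so the process stops with $|J|\le10s+1$. At that point each $v\notin J$ has a pair $w,w'\in\mathcal A'$ whose difference equals $e_v$ outside $J$. Take $z^v=w-w'$. $\square$

## 4.3 From an Algorithm to a Subspace

We need an input distribution that changes little under shifts. For an integer $N\ge1$, let $\pi_N$ give the integer $t$ probability proportional to $\psi(t)^2$, where $\psi(t)=\max(0,N-|t-N|)$. Its support lies in $[0,2N]$.

We have $\|\psi\|_2^2\ge2N^3/3$, and a unit shift changes $\psi$ by $\sqrt{2N}$ in Euclidean norm. So an integer shift $h$ changes $\sqrt{\pi_N}$ by at most $\sqrt3|h|/N$. The quantity $\|\sqrt\pi-\sqrt{\pi'}\|_2^2$ is subadditive over products, and it bounds the square of the total variation distance. Thus, for independent $x_v\sim\pi_{N_v}$ and an integer vector $h$,

$$\operatorname{TV}(x,x+h)\le\sqrt3\,\Big(\sum_vh_v^2/N_v^2\Big)^{1/2}. \tag{6}$$

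**Lemma 4.3.1.** *Let $n\ge|U|+D$ and $1/n\le\kappa\le n$. Suppose an algorithm with $s\ge1$ bits, on streams of length at most $n^c$, outputs a number in $[\langle a_q,x\rangle,(1+\kappa)\langle a_q,x\rangle]$ with probability at least $2/3$. Then there is a $(1000\kappa,n)$-pinned subspace of dimension $O(s\log n)$.*

*Proof.* Put $T=200n^4$ and $M=13nT$. Take the median of $O(\log n)$ copies of the algorithm, so that the failure probability is at most $1/(1000(M+1))$. Apply Lemma 4.2.1 to this algorithm, with $R=n^{O(1)}$ large enough that $\gamma nM\le1/100$.

When the conclusion of that lemma holds, let $F$ be the orthogonal complement of the vectors $z^v$. They are linearly independent, so $\dim F=|J|=O(s\log n)$. Otherwise let $F=\{0\}$. This subspace depends only on $\tau$.

*The inputs.* Fix $a=a_q$, a vector $\sigma\in\mathcal W_n(q)$ and a point $u$ with $a(u)>0$. For $v\ne u$, let $N_v=\lceil T\sigma_v\rceil+100n^2$. Then

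$$N_v\le M,\qquad \sum_{v\ne u}a(v)N_v\le2T . \tag{7}$$

For $b\in\{0,\dots,M\}$, let $x^{(b)}$ have coordinate $b$ at $u$ and independent coordinates of law $\pi_{N_v}$ elsewhere. It is independent of the blocks and the tape.

Continue the stream from $Y$ to $x^{(b)}$, moving the coordinates monotonically in a fixed order. This is a legal stream of length $n^{O(1)}$. Its continuation depends only on $x^{(b)}-Y$. So, given $\tau$, the output is a function of $x^{(b)}-Y$.

With probability at least $0.9$ over $\tau$, the conditional failure probabilities for all values of $b$ sum to at most $1/100$. Fix a $\tau$ for which this holds together with the conclusion of Lemma 4.2.1. Such values have probability at least $0.7$. We show that $F$ then contains the required fit.

*A missing fit gives a shift.* Suppose it does not. Since $N_v\ge T\sigma_v$, the subspace $F$ is disjoint from the compact convex set

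$$\Big\{f:\ f(u)=a(u),\ \ \sum_{v\ne u}N_v^2\,(a(v)-f(v))^2\le(1000\kappa T)^2\Big\}.$$

Write $|h|_*=(\sum_{v\ne u}h_v^2/N_v^2)^{1/2}$. Strict separation gives $h\in F^\perp$ with $\langle a,h\rangle>1000\kappa T\,|h|_*$. Scale $h$ so that $\langle a,h\rangle=10\kappa T$. Then $|h|_*\le1/100$.

We have $h=\sum_{v\notin J}h_vz^v$. Round each coefficient to a nearest integer, and call the resulting vector $\hat h$. Each coordinate moves by at most $n/2$. Therefore

$$|\hat h|_*\le\frac1{50},\qquad 9\kappa T\le\langle a,\hat h\rangle\le11\kappa T . \tag{8}$$

In particular $|\hat h_v|\le N_v/50$ for $v\ne u$. By (7) and (8),

$$-T/25\le a(u)\hat h_u\le11\kappa T+T/25 .$$

So $b=\lfloor T/a(u)\rfloor$ and $b'=b+\hat h_u$ both lie in $\{0,\dots,M\}$, and $\|\hat h\|_1\le nM$.

*The shift is invisible.* Lemma 4.2.1 and the triangle inequality give $\operatorname{TV}(Y+\hat h,Y)\le\gamma nM\le1/100$. By (6) and (8), $\operatorname{TV}(x^{(b)}+\hat h,\,x^{(b')})\le\sqrt3/50$. Hence the pair $(x^{(b)}+\hat h,\,Y+\hat h)$ is within distance $0.05$ of the pair $(x^{(b')},Y)$.

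The pairs $(x^{(b)},Y)$ and $(x^{(b)}+\hat h,\,Y+\hat h)$ have the same difference, so they give the same output. With probability at least $0.9$, this output is a correct answer for both $x^{(b)}$ and $x^{(b)}+\hat h$. In that case, by (7),

$$\langle a,\hat h\rangle\le\kappa\,\langle a,x^{(b)}\rangle\le5\kappa T .$$

This contradicts (8). $\square$

**Theorem 4.3.2.** *Let $n\ge|U|+D+1/\epsilon$ and $1/n\le\kappa\le n$. Suppose $s\ge1$ bits give a $(1+\kappa)$-approximation, in the sense of Lemma 4.3.1, on streams of length $n^c$. Then*

$$\Gamma_n(A,\epsilon)\le s\,\lceil\kappa/\epsilon\rceil^2\log^c n .$$

*Proof.* Let $B=\lceil(4000\kappa/\epsilon)^2\rceil$, which is at most $n^{O(1)}$. Apply Lemma 4.3.1 with $Bn$ in place of $n$, and then Lemma 2.3.2. $\square$

A $(1\pm\epsilon)$-estimate divided by $1-\epsilon$ is a $(1+3\epsilon)$-approximation in this sense. So Theorem 1.4.1(b) is the case $\kappa=3\epsilon$.

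For Corollary 1.4.3, apply Theorem 4.3.2 with $\kappa=K-1$ and with $n$ replaced by the power of $n$ in Theorem 1.4.1(a). Then apply that theorem.

# Chapter 5. Median Cost Evaluation

## 5.1 Every Finite Metric

In this chapter $A$ is a k-median table. Its row $a_Q$ vanishes only on $Q$, and this allows the weight bound to be removed.

**Lemma 5.1.1.** $\Gamma_\infty(A,2\epsilon)\le2\Gamma_k(A,\epsilon)+2k\lceil\log4k\rceil$.

*Proof.* Take the sum of two independent witnesses for $\Gamma_k(A,\epsilon)$. Add the indicators of all buckets of $\lceil\log4k\rceil$ random maps from $U$ to $2k$ buckets.

Let $\sigma\in\mathcal W_\infty(Q)$. Outside $Q$ its entries sum to at most 1. Replace its entries on $Q$ by $k$, which gives a vector in $\mathcal W_k(Q)$. With probability at least $3/4$ there is a fit $f$ for this vector with error at most $\epsilon$. In particular $|f(q)|\le\epsilon/k$ for $q\in Q$.

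With probability at least $3/4$, each $q\in Q$ lies in some bucket $B_q$ that contains no other center. Then $f-\sum_{q\in Q}f(q)\mathbf 1_{B_q}$ vanishes on $Q$ and differs from $f$ by at most $\epsilon$ everywhere. Its error for the weights $\sigma$ is at most $2\epsilon$. $\square$

*Proof of Theorem 1.4.2.* The upper bound follows from Theorem 1.4.1(a), since $\Gamma_{n^c}\le\Gamma_\infty$.

For the lower bound, let $n_0=\lceil|U|+D+2/\epsilon\rceil$. Theorem 4.3.2, with $\kappa=3\epsilon$, gives

$$\Gamma_k(A,\epsilon/2)\le\Gamma_{n_0}(A,\epsilon/2)\le S_n(A,\epsilon)\log^{O(1)}n .$$

Also $S_n(A,\epsilon)=\Omega(k)$ by indexing. To see this, add a subset of $k+1$ fixed points and use any $k$ of the fixed points as centers. The cost is non-zero exactly when the remaining point is present. Lemma 5.1.1 completes the proof. $\square$

## 5.2 Upper Bounds on the Fitting Dimension

To obtain an algorithm it now suffices to exhibit a subspace. The fit may be chosen with full knowledge of the weights.

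**Lemma 5.2.1.** *Let $0<\alpha\le1$. Suppose every center set $Q$ is contained in a set $Z_0$ of at most $t$ points with $\operatorname{dist}(v,Z_0)\le\alpha\operatorname{dist}(v,Q)$ for all $v$. Then*

$$\Gamma_\infty(A,\epsilon)\le(t+\alpha^2/\epsilon^2)\log^{O(1)}n .$$

*Proof.* Draw the random partitions of Section 2.2. Let $s=\lceil t+c_2\alpha^2\epsilon^{-2}\log^4n\rceil$ for a large constant $c_2$, and let $\rho=\lceil\log(4|U|h)\rceil$. At each level below $h$, hash the cells into $4s$ buckets, $\rho$ times independently. Let $F$ be spanned by the constant function and the bucket indicators. Its dimension is at most $1+4sh\rho$.

Fix $a=a_Q$ and $\sigma\in\mathcal W_\infty(Q)$. Let $j(v)$ be the lowest level at which the cell of $v$ meets $Z_0$. With probability at least $3/4$,

$$V:=\sum_{v\notin Z_0}\sigma_v2^{j(v)}=O(\alpha\log n).$$

Form $Z$ by adding to $Z_0$ the points with the $s$ largest terms of this sum, or all of them if there are fewer. The remaining terms have Euclidean norm at most $V/\sqrt s$.

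Call a cell below level $h$ *active* if it meets $Z$. There are at most $2s$ active cells per level, and $Z$ is independent of the hashing. So with probability at least $3/4$, every active cell $K$ lies in some bucket $B_K$ containing no other active cell.

Choose a point $p_K$ in each cell $K$. If $K$ has level $j$ and parent $K'$, put $\delta_K=a(p_K)-a(p_{K'})$. Then $|\delta_K|\le2^{j+1}$. The value $a(v)$ is $a(p_U)$ plus the sum of $\delta_K$ over the cells below level $h$ that contain $v$. Define

$$f=a(p_U)+\sum_{K\text{ active}}\delta_K\mathbf 1_{B_K}.$$

At a level where the cell of $v$ is active, the contributions to $f(v)$ and $a(v)$ agree. At any other level $j$, they differ by at most $(\rho+1)2^{j+1}$. Hence $f=a$ on $Z$, and $|f(v)-a(v)|\le2(\rho+1)2^{j(v)}$ elsewhere. It follows that $\|a-f\|_\sigma\le2(\rho+1)V/\sqrt s\le\epsilon$. $\square$

In an arbitrary metric, take $Z_0=Q$ and $\alpha=1$.

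In dimension $d$, use exponential grids as in [20]. For each center and each $0\le j\le\lceil\log D\rceil$, cover the ball of radius $2^j$ around it by balls of radius $\alpha2^{j-1}$. Add their centers to $Q$. This gives $t=O_{d,c_0}(k\alpha^{-d}\log n)$. Choose $\alpha=\min\{1,(k\epsilon^2)^{1/(d+2)}\}$.

Theorem 1.4.1(a) now gives both upper bounds of Theorem 1.4.4.

## 5.3 A Metric That Needs This Space

Let $w$ be the largest power of two with $1024\,k\epsilon^2w^{d+2}<1$. If there is no such $w\ge4$, the claimed bound is $O_d(k)$. In that case $k+1$ equally spaced points on a line suffice, by indexing. Otherwise put $m=w^d$.

Let $U$ consist of $k$ copies of the block $\{1,\dots,w\}^d$, translated by consecutive multiples of $5w$ along one axis. Let $G$ be the symmetric Sylvester–Hadamard matrix of order $m$, indexed by the points of a block. For $u\ne v$, define

$$\operatorname{dist}^\pm(u,v)=\|u-v\|_\infty+1+g^\pm_{uv},$$

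where $g^\pm_{uv}=(1\pm G_{uv})/2$ within a block and $g^\pm_{uv}=0$ between blocks.

Each of these is the sum of two metrics, the second taking the values 1 and 2. Each lies between $\|u-v\|_\infty$ and $3\|u-v\|_\infty$. A volume argument therefore gives dimension $d$ with constant $7^d$. Both $|U|$ and $D$ are at most $(k/\epsilon)^{O(1)}$.

Let $M^\pm$ be the two distance matrices of one block. Their difference is $G$ with its diagonal removed, so all its singular values are at least $\sqrt m-1$. By Weyl's inequality, one of $M^\pm$ has at least $m/2$ singular values of size at least $(\sqrt m-1)/2\ge\sqrt m/4$. Use that metric, and call its block matrix $M$.

Choose one center uniformly from each block. Every point is served by the center of its own block. So $a_Q$ is a concatenation of $k$ independent uniform rows of $M$.

The covariance of one such row is $M^TM/m$ minus a positive semidefinite matrix of rank at most one. Hence the covariance of $a_Q$ has at least $k(m/2-1)\ge km/4$ eigenvalues that are at least $1/16$. For any subspace $F$ of dimension at most $km/8$, it follows that

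$$\mathbb E_Q\min_{f\in F}\|a_Q-f\|_2^2\ge km/128 .$$

The constant weight vector $\sigma=1/(2kmw)$ lies in $\mathcal W_\infty(Q)$ for all these $Q$. With this weight,

$$\mathbb E_Q\min_{f\in F}\|a_Q-f\|_\sigma^2\ge\frac1{512\,kw^{d+2}}>2\epsilon^2 .$$

On the other hand, add $\lceil2\log(1/\epsilon)\rceil$ independent witnesses for $\Gamma_\infty(A,\epsilon)$. The sum fails to fit with probability at most $\epsilon^2$, and the zero function always has error at most 1. So its expected squared error is at most $2\epsilon^2$. Consequently

$$\Gamma_\infty(A,\epsilon)\,\lceil2\log(1/\epsilon)\rceil>km/8=\Omega_d\big(k+k^{2/(d+2)}\epsilon^{-2d/(d+2)}\big).$$

Theorem 1.4.2 turns this into the space lower bound, which completes the proof of Theorem 1.4.4. $\square$

# Chapter 6. Conclusion and Future Work

For multiset streams of sufficiently large polynomial length, the space for median cost evaluation in any finite metric equals the fitting dimension of its distance functions, up to polylogarithmic factors. The same holds for every non-negative cost table, up to a polynomial change in the stream length. This includes exclusive counts, relative-error range counts and k-means costs. A single scheme, random halving followed by least squares, is nearly optimal for all of them once it is given a suitable subspace.

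Several questions remain open.

- We do not give an efficient procedure that computes the fitting dimension or finds an optimal subspace, and we make no claim of optimal running time.
- Our guarantee is for each fixed query. Answering all center sets together by repetition costs a further factor $O(k\log|U|)$, and the right bound for each metric is not determined here.
- The lower bound uses multiplicities. A characterization for streams in which no point is ever present twice would need a different argument.
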